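# The Separability of Weak Parallel Gaussian Interference Channels Can Depend on the Signs of the Gains

Claude

*Autonomous unpublished manuscript*

*Abstract*—Choi and Chung characterized the separable strong and mixed two-user parallel Gaussian interference channels (PGICs) by conditions on the powers and the magnitudes of the gains. We show that no such characterization exists for weak PGICs. Near any prescribed signal-to-noise ratio, we construct two PGICs, each with two real weak sub-channels, that differ only in the sign of one cross gain. Their sub-channels have the same sum capacities, yet one PGIC is separable and the other has a strictly larger sum capacity. The examples belong to a family in which one cross gain is near one, the other is near zero, and time division is optimal on each sub-channel. For two sub-channels from this family, we give an explicit necessary and sufficient condition for separability. It holds off its boundary once a scaling parameter is small enough.

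## I. INTRODUCTION

The sum capacity of the two-user Gaussian interference channel (GIC) is known in several regimes. These include strong interference [1], [2] and noisy interference [3]–[5], whose range was recently enlarged by Tan and Jafar [6]. The capacity region is also known to within one bit [7]. All of these results involve the channel gains only through their magnitudes.

A parallel GIC (PGIC) consists of several GICs, called sub-channels. It is *separable* if coding on each sub-channel independently attains the sum capacity. Weak one-sided PGICs are separable [8], as are PGICs with noisy interference under suitable power conditions [9]. Other two-user PGICs are not [10], [11]. With three users, beamforming across sub-channels can exploit the signs of the gains to align interference [12].

Choi and Chung [10] settled the strong and mixed two-user cases. They showed that diagonal covariance matrices are sum-rate optimal there. They deduced that a PGIC is separable exactly when all its sub-channels lie in the same one of three classes (strong case) or two classes (mixed case). The classes are defined by the powers and the squared gains. For weak PGICs they observed that inseparable examples exist, and left the characterization open.

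We show that three features of their answer fail under weak interference: the dependence on magnitudes alone, the optimality of diagonal covariance matrices, and the description by finitely many classes. We do so by finding the separability condition for pairs of sub-channels from a nearly one-sided family, defined in (3) and (4). To our knowledge, the sum capacity of a two-user PGIC had not previously been shown to depend on signs.

The main task is an exact converse that holds for one choice of signs and fails for the other. The closest earlier work is Lemma 4 of Wydaeghe [13], a converse for a many-user channel built from nearly one-sided pairs. For a single pair it gives our Corollary 1 when the signal-to-noise ratio (SNR) is at most 0.01 and, in our notation, $\delta_m/\beta_m^2$ is near $1/2$. We borrow from [13] the scaling of the gains. We also borrow the idea behind Lemma 1: couple the interference to a Gaussian vector, expand the score by Hermite degree, and average over noise levels. Transportation inequalities were used for interference channels earlier by Polyanskiy and Wu [14]. Our reduction to Gaussian inputs holds at any fixed SNR, and the sign dependence comes from the analysis of covariances across sub-channels in Lemmas 4–6.

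Section II defines the channels. Section III proves the sum capacity bounds and then the separability results. Section IV concludes.

## II. CHANNEL MODEL

The $m$-th of $M$ real sub-channels is

$$y_{1m}=x_{1m}+h_{21,m}x_{2m}+z_{1m},\tag{1}$$

$$y_{2m}=h_{12,m}x_{1m}+x_{2m}+z_{2m},\tag{2}$$

with independent standard Gaussian noises. The two users have independent uniform messages. Each codeword of user $k$ has average power at most $P_{km}>0$ on sub-channel $m$. Rates are achievable if both average error probabilities can be driven to zero. Logarithms are natural.

Let $\mathsf C_{\rm J}$ be the sum capacity under joint coding, and let $\mathsf C_{\rm I}$ be the sum of the sum capacities of the sub-channels. The PGIC is separable if $\mathsf C_{\rm J}=\mathsf C_{\rm I}$.

Put $p_m=P_{1m}+P_{2m}$. In time division, user $k$ occupies sub-channel $m$ alone, with power $p_m$, for a fraction $P_{km}/p_m$ of the time. Hence

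$$\mathsf C_{\rm J}\ge \mathsf C_{\rm I}\ge \mathsf C_{\rm TD}:=\sum_{m=1}^M\tfrac12\log(1+p_m).$$

We study the gains

$$h_{21,m}=(1+t\delta_m)^{-1/2},\qquad h_{12,m}=\sqrt t\,\beta_m,\tag{3}$$

where $t>0$ is small and $\beta_m$ may have either sign. Throughout the paper we assume

$$\beta_m^2\,p_m<\delta_m<\beta_m^2(1+p_m)\quad\text{for all } m.\tag{4}$$

For small $t$, both cross gains have magnitude below one and their magnitudes sum to more than one. The sub-channels therefore lie in the part of the weak regime left open in [10, Remark 2].

Write $d_m=\delta_m/(1+p_m)$ and $\varepsilon_m=\beta_m^2-d_m$, which is positive by (4). For $M=2$, define

$$\begin{aligned}\Theta&=(\beta_1p_1-\beta_2p_2)^2-(p_1-p_2)(d_1p_1-d_2p_2)\\&=\varepsilon_1p_1^2+\varepsilon_2p_2^2+(d_1+d_2-2\beta_1\beta_2)\,p_1p_2.\end{aligned}\tag{5}$$

## III. SUM CAPACITY

We begin with a lemma on replacing interference by Gaussian noise. All random vectors are centered, summands are independent unless a coupling is specified, and $Z$ denotes a fresh standard Gaussian vector.

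Let $Y_G$ be a Gaussian vector with the covariance of $Y$. For $Y$ with density $f$, put

$$D(Y)=h(Y_G)-h(Y),\qquad J(Y)=\mathbb E\,|\nabla\log f(Y)+\operatorname{Cov}(Y)^{-1}Y|^2 .$$

Let $\tau(Y)$ be the minimum of $\mathbb E|Y-Y_G|^2$ over couplings. We apply these quantities only to *regular* vectors, meaning sums of a bounded vector and a nondegenerate Gaussian vector. We use four standard facts.

- **(F1)** $D$ is invariant under invertible linear maps. It does not increase when a Gaussian vector is added.
- **(F2)** $\frac{d}{du}D(Y+\sqrt uZ)=-\frac12J(Y+\sqrt uZ)$, by de Bruijn's identity.
- **(F3)** If $\operatorname{Cov}Y\preceq rI$, then $\tau(Y)\le 2rD(Y)$ and $D(Y+\sqrt uZ)\le \frac{r}{r+u}D(Y)$. The first bound is Talagrand's inequality [15]. The second follows from (F2) and the Gaussian logarithmic Sobolev inequality [16], which gives $D\le (r+u)J/2$ for $Y+\sqrt uZ$.
- **(F4)** If $Z_0$ is Gaussian with covariance at least $sI$, then $D(Y+Z_0)\le\tau(Y)/(2s)$, by joint convexity of relative entropy.

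We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

*Lemma 1:* Let $V$ be bounded, let $U$ be regular with $\operatorname{Cov}U\preceq rI$, and let $Z_0$ be Gaussian with $\operatorname{Cov}Z_0\succeq sI$, where $s>0$. For every $u>0$,

$$D(V+U_G+Z_0+\sqrt uZ)\le D(V+U+Z_0)+\left(\frac{\|\operatorname{Cov}V\|}{2s^2}+\frac{2r^2}{s^2u}\right)\tau(U).\tag{6}$$

*Proof:* Couple $U$ and $G=U_G$ optimally, independently of $(V,Z_0)$. Set $e=U-G$, $Y_0=V+G+Z_0$, $Y=Y_0+e$ and $\Sigma=\operatorname{Cov}(G+Z_0)$. The density of $Y_0$ is $f=\gamma\exp(\psi)$, where $\gamma$ is the $\mathcal N(0,\Sigma)$ density and

$$\psi(y)=\log\mathbb E\exp\left(V^T\Sigma^{-1}y-\tfrac12V^T\Sigma^{-1}V\right)$$

is convex. Since $Y$ and $Y_0$ have the same covariance, $\mathbb E\log\gamma(Y)=\mathbb E\log\gamma(Y_0)$. Therefore

$$h(Y)\le-\mathbb E\log f(Y)\le h(Y_0)-\mathbb E\langle\nabla\psi(Y_0),e\rangle=h(Y_0)-\mathbb E\langle q(G),e\rangle,$$

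where $q(G)=\mathbb E[\nabla\psi(Y_0)\mid G]$.

Expand $q$ in Hermite polynomials of $G$. The constant term contributes nothing, because $\mathbb Ee=0$. By Gaussian integration by parts, the linear term is $HG$, where

$$H=\mathbb E\nabla^2\psi(Y_0)=\Sigma^{-1}\,\mathbb E[\operatorname{Cov}(V\mid Y_0)]\,\Sigma^{-1}.$$

The equality $\operatorname{Cov}U=\operatorname{Cov}G$ gives $\mathbb E[Ge^T+eG^T]=-\mathbb E[ee^T]$. Thus

$$-\mathbb E\langle HG,e\rangle=\tfrac12\mathbb E[e^THe]\le a:=\frac{\|\operatorname{Cov}V\|\,\tau(U)}{2s^2}.$$

For the higher terms, let $g(y)=\nabla\log f(y)+\operatorname{Cov}(Y_0)^{-1}y$ and $\bar g(y)=\mathbb E\,g(V+y)$. The map $g-\nabla\psi$ is linear. Hence $q(G)$ and $\mathbb E[\bar g(G+Z_0)\mid G]$ agree in degrees two and higher. By Jensen's inequality, $\mathbb E|\bar g(G+Z_0)|^2\le J(Y_0)$.

The squared canonical correlations of $G$ and $G+Z_0$ are at most $r/s$. By Mehler's formula, conditioning on $G$ preserves Hermite degree and has norm at most $r/s$ in degrees two and higher. The higher terms of $q$ therefore have $L^2$ norm at most $(r/s)\sqrt{J(Y_0)}$. With $b=(r/s)\sqrt{\tau(U)}$, we obtain

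$$D(Y_0)\le D(Y)+a+b\sqrt{J(Y_0)}.$$

Apply this with $Z_0+\sqrt vZ$ in place of $Z_0$, for $0\le v\le u$. By (F1) and (F2), the nonincreasing function $\phi(v)=D(Y_0+\sqrt vZ)-D(Y)-a$ satisfies $\phi\le b\sqrt{-2\phi'}$. If $\phi(u)>0$, then $(1/\phi)'\ge1/(2b^2)$ on $[0,u]$. So in every case $\phi(u)\le2b^2/u$, which is (6). ∎

### A. Bounds on the sum capacity

*Notation 1:* For block length $n$, let $\Pi_m$ be the projection of $\mathbb R^{nM}$ onto the coordinates of sub-channel $m$. Put

$$P=\sum_m p_m\Pi_m,\quad B=\sum_m\beta_m\Pi_m,\quad\Delta=\sum_m\delta_m\Pi_m,\quad W=I+P,\quad A=(I+t\Delta)^{-1/2}.$$

The outputs are $Y_k=X_k+S_k$, where $S_1=AX_2+Z_1$ and $S_2=\sqrt tBX_1+Z_2$. For independent inputs with covariances $K_1,K_2$, let $E=K_1+K_2-P$ and

$$\mathcal R=I(X_1;Y_1)+I(X_2;Y_2)=h(Y_1)+h(Y_2)-h(S_1)-h(S_2).\tag{7}$$

Let $\mathcal R_G$ be the value of $\mathcal R$ for Gaussian inputs with the same covariances. For a fixed real number $\mu$, define

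$$\mathcal L=2\mathcal R-\log\det W-\operatorname{tr}(W^{-1}E)-t\mu\big(\operatorname{tr}(\Pi_1K_1)-nP_{11}\big).\tag{8}$$

Only Theorem 2 needs $\mu\ne0$.

The positive constants $c,C$ may change from line to line. They, and the threshold implicit in "for small $t$", depend only on $\mu$ and the parameters $(p_m,\beta_m,\delta_m)$. They can be chosen uniformly on compact parameter sets satisfying (4). *They never depend on $n$ or on the inputs.*

For small $t$, the coefficient of $-\operatorname{tr}(\Pi_mK_k)$ in (8) is at least $1/(2\|W\|)$ for all $k,m$. Centering a codebook does not increase its average powers. Fano's inequality therefore gives

$$2(\mathsf C_{\rm J}-\mathsf C_{\rm TD})\le\sup\mathcal L/n,\tag{9}$$

where the supremum is over all $n$ and all independent, centered, finitely supported inputs, with no power constraint.

*1) Reduction to Gaussian inputs:*

*Lemma 2:* For small $t$, the supremum in (9) may be restricted to inputs with $\|K_1\|,\|K_2\|\le\kappa:=36\|W\|^2$.

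*Proof:* Write $X_k=T_k\xi_k$, where $\xi_k$ has identity covariance, and maximize $\mathcal L$ over the matrices $T_1,T_2$. A maximum exists: $\mathcal L$ is continuous, the power penalty grows linearly in $K_k$, and $2\mathcal R\le\sum_k\log\det(I+K_k)$.

At a maximum, let $v$ be a unit eigenvector of $K_k$ with eigenvalue $\lambda$. Perturb $X_k$ to $(I+\eta vv^T)X_k$ and differentiate at $\eta=0$.

Each entropy in (7) is that of a vector $Y=HX+Z$, where $X$ stacks the two inputs. By the gradient formula of [17], its derivative in a direction $H'$ is

$$\mathbb E\langle H'X,\,H(X-\mathbb E[X|Y])\rangle=\mathbb E\langle H'X,\,\mathbb E[Z|Y]-Z\rangle.$$

Here $H'X$ is $v^TX_k$ times a fixed vector of length at most one. Since $\operatorname{Cov}(Z-\mathbb E[Z|Y])\preceq I$, the derivative has magnitude at most $\sqrt\lambda$.

Three entropies involve $X_k$, so the derivative of $2\mathcal R$ is at most $6\sqrt\lambda$. The derivative of the penalty is at least $\lambda/\|W\|$. The two are equal at a maximum, so $\lambda\le\kappa$. ∎

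*Lemma 3:* For small $t$, inputs as in Lemma 2 satisfy $\mathcal R\le\mathcal R_G+Ct\|E\|_F^2$.

*Proof:* Put $x=D(S_1)$, $y=D(Y_1)$ and $\sigma=t^{-1/2}$. By (7),

$$\mathcal R_G-\mathcal R=y+D(Y_2)-x-D(S_2).\tag{10}$$

First we show that $X_1$ is nearly Gaussian when seen through strong noise. Apply Lemma 1 with $V=X_1$, $U=S_1$, $\operatorname{Cov}Z_0=\sigma I$ and $u=\sigma$. Together with (F3), it gives

$$D\big(X_1+(S_1)_G+\sqrt{2\sigma}Z\big)\le D(Y_1+\sqrt\sigma Z)+C\sigma^{-2}\tau(S_1)\le C(y/\sigma+x/\sigma^2).$$

Take $t$ so small that $\sigma\ge1+\kappa$. By (F1), the same upper bound holds for $D(X')$, where $X'=X_1+\sqrt{3\sigma}Z$. As $\operatorname{Cov}X'\preceq4\sigma I$, (F3) yields

$$\tau(X')\le C(y+\sqrt t\,x).\tag{11}$$

Next we replace the interference at receiver 2. In distribution, $S_2=U+Z_0$, where $U=\sqrt tBX'$ and $Z_0$ is Gaussian with covariance $I-3\sqrt tB^2\succeq I/2$. We have $\operatorname{Cov}U\preceq C\sqrt t\,I$, and (11) gives $\tau(U)\le C(ty+t^{3/2}x)$.

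Let $c_0=\frac13\min_m(\delta_m-\beta_m^2p_m)$, which is positive by (4). Apply (F4) to $S_2$, and apply Lemma 1 with $V=X_2$ and $u=c_0t$. The coefficient of $\tau(U)$ in (6) is bounded, because $r^2\le Ct$. Hence

$$D(Y_2)-D(S_2)\ge D(X_2+G_1)-C(ty+t^{3/2}x),\tag{12}$$

where $G_1$ is Gaussian with covariance $I+t(BK_1B+c_0I)$.

Finally we compare $X_2+G_1$ with $S_1$. Let $\Gamma$ be the positive part of the symmetric matrix $BEB-c_0I$. Since $(\lambda-c_0)_+\le\lambda^2/(4c_0)$ for every real $\lambda$, we have $\operatorname{tr}\Gamma\le C\|E\|_F^2$. From $K_1\preceq P+E$ we get

$$BK_1B+c_0I\preceq\Delta-c_0I+\Gamma.$$

Let $G_2$ and $G_3$ be Gaussian with covariances $I+t(\Delta-c_0I)\succeq I$ and $t\Gamma$. Adding $G_3$ to $X_2+G_2$ raises its entropy by at most $I(G_3;G_2+G_3)\le\frac t2\operatorname{tr}\Gamma$, and does not lower the corresponding Gaussian entropy. With (F1), this gives

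$$D(X_2+G_1)\ge D(X_2+G_2+G_3)\ge D(X_2+G_2)-Ct\|E\|_F^2.\tag{13}$$

The vector $X_2+G_2+\sqrt{c_0t}Z$ has the law of $A^{-1}S_1$. By (F1) and (F3), it follows that $D(X_2+G_2)\ge(1+ct)x$. Substituting this, (12) and (13) into (10), we obtain

$$\mathcal R_G-\mathcal R\ge(1-Ct)\,y+(ct-Ct^{3/2})\,x-Ct\|E\|_F^2.$$

The first two terms are nonnegative for small $t$. ∎

*2) Expansion of the Gaussian rate:*

*Notation 2:* Put $L=I+K_2$ and $\Phi=I-L^{-1}$. Define the $M\times M$ matrix $\Omega$ and the number $Q$ by

$$\Omega_{ml}=\operatorname{tr}(\Pi_m\Phi\Pi_lK_1),\qquad Q=\sum_{m,l}(\beta_m\beta_l-d_m)\,\Omega_{ml}.\tag{14}$$

If $K_k=T_kT_k^T$, then $\Omega$ is the Gram matrix, in the Frobenius inner product, of

$$F_m=T_1^T\Pi_mL^{-1/2}T_2=T_1^T\Pi_mT_2\,(I+T_2^TT_2)^{-1/2}.\tag{15}$$

Thus $\operatorname{tr}\Omega=\sum_m\|F_m\|_F^2$ measures how much the two signals overlap within the sub-channels. It vanishes under time division. The converse will be exact because the error terms below vanish with it.

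*Lemma 4:* If $\|K_1\|,\|K_2\|\le\kappa$ and $0\le t\le1$, then

$$\big|2\mathcal R_G-\log\det(W+E)+tQ\big|\le C\big(t\|E\|_F\sqrt{\operatorname{tr}\Omega}+t^2\operatorname{tr}\Omega\big).\tag{16}$$

*Proof:* Fix $K_1,K_2$ and regard $2\mathcal R_G$ as the function

$$\varphi(t)=\log\frac{\det(I+K_1+AK_2A)}{\det(I+AK_2A)}+\log\frac{\det(I+K_2+tBK_1B)}{\det(I+tBK_1B)}.$$

Then $\varphi(0)=\log\det(W+E)$. Using $A'(0)=-\Delta/2$ and $L^{-1}-(W+E)^{-1}=L^{-1}K_1(W+E)^{-1}$, we find

$$\varphi'(0)=\operatorname{tr}\big(\Delta\Phi K_1(W+E)^{-1}\big)-\operatorname{tr}(B\Phi BK_1).$$

With $W^{-1}$ in place of $(W+E)^{-1}$, this equals $-Q$. The replacement changes it by at most $C\|\Phi K_1\|_F\|E\|_F$. Also $\|\Phi K_1\|_F\le C\sqrt{\operatorname{tr}\Omega}$, because $K_1\Phi=T_1(\sum_mF_m)T_2^TL^{-1/2}$.

To bound $\varphi''$, put $N_1=T_1^TAT_2$ and $N_2=T_2^TBT_1$. The matrix inversion lemma gives

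$$\begin{aligned}\varphi(t)={}&\log\det\big(I+T_1^TT_1-N_1(I+T_2^TA^2T_2)^{-1}N_1^T\big)\\&+\log\det\big(I+T_2^TT_2-tN_2(I+tT_1^TB^2T_1)^{-1}N_2^T\big).\end{aligned}\tag{17}$$

The matrices $N_k$ and their first two derivatives are linear combinations of the matrices $T_1^T\Pi_mT_2$ or their transposes, with bounded coefficients. Their operator norms are at most $C$. By (15), their Frobenius norms are at most $C\sqrt{\operatorname{tr}\Omega}$.

Let $\Xi$ be the argument of either determinant in (17). Then $\Xi\succeq I$, and $\Xi'$ and $\Xi''$ have operator norm at most $C$ and trace norm at most $C\operatorname{tr}\Omega$. Since

$$(\log\det\Xi)''=\operatorname{tr}(\Xi^{-1}\Xi'')-\operatorname{tr}(\Xi^{-1}\Xi'\Xi^{-1}\Xi'),$$

we get $|\varphi''|\le C\operatorname{tr}\Omega$ on $[0,1]$. Taylor's theorem proves (16). ∎

*Lemma 5:* For small $t$,

$$2(\mathsf C_{\rm J}-\mathsf C_{\rm TD})\le C\mu^2t^2+\sup\frac1n\Big[-tQ-t\mu\big(\operatorname{tr}(\Pi_1K_1)-nP_{11}\big)+Ct^2\operatorname{tr}\Omega\Big],\tag{18}$$

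where the supremum is over all $n$ and all $K_1,K_2\succeq0$ with $K_1+K_2=P$.

*Proof:* Take inputs as in Lemma 2. Strong concavity of $\log\det$ on positive definite matrices of bounded norm gives

$$\log\det(W+E)-\log\det W-\operatorname{tr}(W^{-1}E)\le-c\|E\|_F^2.$$

By Lemmas 3 and 4, for small $t$,

$$\mathcal L\le-c\|E\|_F^2-tQ-t\mu\big(\operatorname{tr}(\Pi_1K_1)-nP_{11}\big)+Ct\|E\|_F\sqrt{\operatorname{tr}\Omega}+Ct^2\operatorname{tr}\Omega.\tag{19}$$

We now move to a nearby pair with $E=0$. Let $T_k=K_k^{1/2}$ and take a polar decomposition $[T_1\ T_2]=(P+E)^{1/2}O$, where $OO^T=I$. Define $[\tilde T_1\ \tilde T_2]=P^{1/2}O$, and mark the associated quantities with tildes. Then $\tilde K_1+\tilde K_2=P$.

The matrix $N=(P+E)^{1/2}-P^{1/2}$ satisfies $(P+E)^{1/2}N+NP^{1/2}=E$. Taking the inner product with $N$ shows that $\|N\|_F\le C\|E\|_F$. Hence $\|T_k-\tilde T_k\|_F\le C\|E\|_F$.

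The map $L\mapsto L^{-1/2}$ is Lipschitz in the Frobenius norm on $L\succeq I$. So (15) gives $\|F_m-\tilde F_m\|_F\le C\|E\|_F$. Consequently,

$$\sqrt{\operatorname{tr}\Omega}\le\sqrt{\operatorname{tr}\tilde\Omega}+C\|E\|_F,\qquad|Q-\tilde Q|\le C\|E\|_F\Big(\sqrt{\operatorname{tr}\tilde\Omega}+\|E\|_F\Big).$$

Also $|\operatorname{tr}(\Pi_1K_1)-\operatorname{tr}(\Pi_1\tilde K_1)|\le C\sqrt n\,\|E\|_F$. After these bounds are substituted into (19), the terms containing $E$ total at most

$$-(c-Ct)\|E\|_F^2+Ct\|E\|_F\Big(\sqrt{\operatorname{tr}\tilde\Omega}+|\mu|\sqrt n\Big)\le Ct^2\big(\operatorname{tr}\tilde\Omega+\mu^2n\big).$$

Now (9) gives (18). ∎

*Corollary 1:* For small $t$, sub-channel $m$ has sum capacity $\frac12\log(1+p_m)$, whatever the sign of $\beta_m$. Hence $\mathsf C_{\rm I}=\mathsf C_{\rm TD}$.

*Proof:* Apply Lemma 5 to this sub-channel alone, with $\mu=0$. Then $Q=\varepsilon_m\operatorname{tr}\Omega$, so the bracket in (18) is nonpositive for small $t$. ∎

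*3) Two sub-channels:* From now on $M=2$. For $0\le\theta\le1$, define

$$\chi(\theta)=\frac{\theta(1-\theta)}{1+(1-\theta)p_1+\theta p_2}.$$

This function is concave, since $\chi''(\theta)=-2(1+p_1)(1+p_2)/(1+(1-\theta)p_1+\theta p_2)^3$.

*Lemma 6:* Let $K_1,K_2\succeq0$ satisfy $K_1+K_2=P$, and put $\omega=-\Omega_{12}/(p_1p_2)$. Then

$$\Omega_{11}\ge p_1^2\,\omega,\qquad\Omega_{22}\ge p_2^2\,\omega,\qquad0\le\omega\le n\,\chi\!\left(\frac{\operatorname{tr}(\Pi_1K_1)}{np_1}\right).\tag{20}$$

Moreover,

$$Q=\varepsilon_1(\Omega_{11}-p_1^2\omega)+\varepsilon_2(\Omega_{22}-p_2^2\omega)+\Theta\,\omega.\tag{21}$$

*Proof:* Identity (21) follows from (5) and (14).

For (20), partition $L$ by sub-channels and let $\bar L=L_{11}-L_{12}L_{22}^{-1}L_{21}$. We have $K_1=W-L$, and $\bar L\succeq I$ because $L\succeq I$. Block inversion gives

$$\Omega_{11}=\operatorname{tr}\big((I-\bar L^{-1})(K_1)_{11}\big),\qquad-\Omega_{12}=\operatorname{tr}\big(\bar L^{-1}(L_{11}-\bar L)\big).$$

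For each vector $e$ of an orthonormal eigenbasis of $\bar L$, set

$$a=e^T(K_1)_{11}e,\qquad b=e^T\bar Le-1,\qquad z=e^T(L_{11}-\bar L)e.$$

These numbers are nonnegative, they satisfy $a+b+z=p_1$, and

$$\Omega_{11}=\sum_e\frac{ab}{1+b},\qquad p_1p_2\,\omega=\sum_e\frac z{1+b}.\tag{22}$$

In particular $\omega\ge0$. We claim that, for each $e$,

$$p_2\,ab\ge p_1z.\tag{23}$$

We may assume $z>0$. Let $f=L_{22}^{-1}L_{21}e$ and $\rho=z/|f|^2$, so that $e^TL_{12}f=f^TL_{22}f=z$. On the vectors $(e,0)$ and $(0,f)$, the quadratic forms $K_2=L-I$ and $K_1=W-L$ have the matrices

$$\begin{pmatrix}b+z&z\\z&z(1-1/\rho)\end{pmatrix},\qquad\begin{pmatrix}a&-z\\-z&z\big((1+p_2)/\rho-1\big)\end{pmatrix}.$$

Both determinants are nonnegative. This gives $b\rho\ge b+z$ and $a(1+p_2)/\rho\ge a+z$. Multiplying the two inequalities yields $(1+p_2)ab\ge ab+p_1z$, which is (23).

By (22) and (23), $\Omega_{11}\ge p_1^2\omega$. Exchanging the sub-channels gives $\Omega_{22}\ge p_2^2\omega$.

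Finally, write $a=\theta_ep_1$, so that $b=(1-\theta_e)p_1-z$. Then (23) reads

$$z\le \frac{p_1p_2\,\theta_e(1-\theta_e)}{1+\theta_ep_2}.$$

For fixed $\theta_e$, the ratio $z/(1+b)$ increases with $z$, and at this upper bound it equals $p_1p_2\chi(\theta_e)$. Summing over $e$ and using the concavity of $\chi$ proves the last inequality in (20). ∎

*Lemma 7:* For $0<\theta<1$, let user $k$ send a unit-power scalar Gaussian codeword across the two sub-channels along $v_k$, where

$$v_1=\big(\sqrt{\theta p_1},\,-\sqrt{(1-\theta)p_2}\big)^T,\qquad v_2=\big(\sqrt{(1-\theta)p_1},\,\sqrt{\theta p_2}\big)^T.\tag{24}$$

With the powers that this scheme uses, treating interference as noise achieves the sum rate $\mathsf C_{\rm TD}-\frac t2\Theta\chi(\theta)+O(t^2)$.

*Proof:* Take $n=1$ and $T_k=v_k$. Then $K_1+K_2=P$, and (15) gives $F_1=p_1\sqrt{\chi(\theta)}$ and $F_2=-p_2\sqrt{\chi(\theta)}$. Hence $Q=\Theta\chi(\theta)$, and Lemma 4 applies with $E=0$. ∎

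### B. Separability

*1) A necessary and sufficient condition:*

*Theorem 1:* Let $M=2$, assume (3) and (4), and suppose $\Theta\ne0$. There is $t_0>0$ such that, for $0<t<t_0$, the PGIC is separable iff $\Theta>0$, that is, iff

$$(\beta_1p_1-\beta_2p_2)^2>(p_1-p_2)\left(\frac{\delta_1p_1}{1+p_1}-\frac{\delta_2p_2}{1+p_2}\right).\tag{25}$$

In that case $\mathsf C_{\rm J}=\frac12\log\big((1+p_1)(1+p_2)\big)$. Condition (25) always holds when $\beta_1\beta_2<0$. One $t_0$ serves for any compact set of parameters satisfying (4) and $\Theta\neq0$.

*Proof:* Suppose $\Theta>0$. By Lemma 6, the three numbers $\Omega_{11}-p_1^2\omega$, $\Omega_{22}-p_2^2\omega$ and $\omega$ are nonnegative. Both $Q$ and $\operatorname{tr}\Omega$ are linear combinations of them with positive coefficients. Hence $Q\ge c\operatorname{tr}\Omega$, and Lemma 5 with $\mu=0$ gives $\mathsf C_{\rm J}\le \mathsf C_{\rm TD}$ for small $t$.

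Suppose $\Theta<0$. Use the scheme of Lemma 7 with $\theta=1/2$ for a fraction $\lambda=2\min_{k,m}P_{km}/p_m\in(0,1]$ of the time. In the remaining time, give sub-channel $m$ to user $k$ alone, with power $p_m$, for a fraction $P_{km}/p_m-\lambda/2$ of the whole block. All power constraints are met, and

$$\mathsf C_{\rm J}\ge \mathsf C_{\rm TD}+\lambda\big(\tfrac t2|\Theta|\chi(\tfrac12)-Ct^2\big).\tag{26}$$

By Corollary 1, this exceeds $\mathsf C_{\rm I}$ for small $t$.

If $\beta_1\beta_2<0$, every term in the second line of (5) is positive. The uniformity of $t_0$ follows from that of the constants. ∎

*Theorem 2:* Under the assumptions of Theorem 1, suppose $\Theta<0$. Then $\mathsf C_{\rm J}-\mathsf C_{\rm I}$ is of exact order $t$ as $t\to0$. If also $P_{11}/p_1=P_{22}/p_2=\theta$, as happens when the users have equal powers, then

$$\mathsf C_{\rm J}-\mathsf C_{\rm I}=\frac{|\Theta|\,\theta(1-\theta)}{2\big(1+(1-\theta)p_1+\theta p_2\big)}\,t+O(t^2).\tag{27}$$

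*Proof:* Put $\theta=P_{11}/p_1$ and $\mu=|\Theta|\chi'(\theta)/p_1$. When $K_1+K_2=P$, Lemma 6 and the tangent to $\chi$ at $\theta$ give

$$-Q\le|\Theta|\,\omega\le n|\Theta|\chi(\theta)+\mu\big(\operatorname{tr}(\Pi_1K_1)-nP_{11}\big).$$

Since $\operatorname{tr}\Omega\le Cn$, Lemma 5 shows that the right side of (27) is an upper bound for every split of the powers. Inequality (26) is a lower bound of order $t$. If $P_{22}/p_2=\theta$, the scheme (24) meets the power constraints when used all the time, so Lemma 7 and Corollary 1 give (27). ∎

*2) Dependence on signs:* Fix any $p_0>0$. Choose $\delta$ and a compact interval $\mathcal I\subset(0,\infty)$, with $p_0$ in its interior, such that

$$1/p<\delta<(1+p)/p^2\quad\text{for all }p\in\mathcal I.$$

For $p\in\mathcal I$, let $\mathcal G_p^{\pm}$ be the sub-channel in which each user has power $p/2$ and

$$h_{21}=(1+t\delta)^{-1/2},\qquad h_{12}=\pm\sqrt t/p.$$

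*Theorem 3:* There is $t_0>0$ such that the following hold for all $0<t<t_0$ and all $p,q\in\mathcal I$.

1. Both $\mathcal G_p^+$ and $\mathcal G_p^-$ are weak and have sum capacity $\frac12\log(1+p)$.
2. The PGIC $(\mathcal G_p^+,\mathcal G_q^-)$ is separable.
3. If $p\ne q$, the PGIC $(\mathcal G_p^+,\mathcal G_q^+)$ is inseparable. With $\ell=1+(p+q)/2$, it satisfies

$$\mathsf C_{\rm J}-\mathsf C_{\rm I}\ge\frac12\log\left(1+\frac{t\delta\,(p-q)^2}{4(1+p)(1+q)(\ell+t\delta)}\right).\tag{28}$$

*Proof:* The parameters range over a compact set on which (4) holds. Parts 1 and 2 therefore follow from Corollary 1 and Theorem 1.

For part 3, use (24) with $\theta=1/2$. Then $v_2^TBv_1=0$, so the interference at receiver 2 is orthogonal to its signal. Also $1+|v_k|^2=\ell$ and $v_1^Tv_2=(p-q)/2$. By (17), the sum rate is

$$\frac12\log\left(\ell-\frac{(p-q)^2}{4(\ell+t\delta)}\right)+\frac12\log\ell.$$

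Since $\ell^2-(p-q)^2/4=(1+p)(1+q)$, part 1 gives (28). ∎

*Corollary 2:* The following hold for weak two-user PGICs with two sub-channels.

1. Neither the sum capacity nor separability is determined by the powers and the magnitudes of the gains.
2. Joint Han–Kobayashi coding [1] with Gaussian common and private signals of diagonal covariance can be strictly suboptimal, even with time sharing and power control.
3. There is no countable family of classes of sub-channels such that a PGIC is separable iff both of its sub-channels lie in one class. This holds even if the classes may overlap and may depend on signs and powers.

*Proof:* Fix $t$ as in Theorem 3, and take $p\ne q$ in $\mathcal I$. Part 1 is immediate.

For part 2, the mutual informations that define this inner bound depend only on the squared gains. Every sum rate it gives on $(\mathcal G_p^+,\mathcal G_q^+)$ is therefore achievable on $(\mathcal G_p^+,\mathcal G_q^-)$. Such a rate is at most $\mathsf C_{\rm I}$, which is below the sum capacity of $(\mathcal G_p^+,\mathcal G_q^+)$.

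For part 3, each $\mathcal G_p^+$ must lie in some class, because $(\mathcal G_p^+,\mathcal G_p^-)$ is separable. No class can contain both $\mathcal G_p^+$ and $\mathcal G_q^+$. Since $\mathcal I$ is uncountable, so is the family. ∎

*Remark 1:* The same comparison shows that every outer bound depending only on powers and magnitudes is loose on $(\mathcal G_p^+,\mathcal G_q^-)$ when $p\ne q$. No such bound can prove that this PGIC is separable.

## IV. CONCLUSION

The form of the separability conditions for strong and mixed PGICs does not extend to weak interference. For two sub-channels from the family (3), (4), with $t$ small and $\Theta\ne0$, separability is decided by the single inequality (25), which involves the relative sign of the weak cross gains. Opposite signs always give a separable PGIC. With equal signs, beamforming across the sub-channels can do strictly better than independent coding.

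The effect is small in these examples, being of order $t$, and we have not evaluated the threshold $t_0$. We also leave open the boundary case $\Theta=0$, the condition for three or more sub-channels, and whether the sum capacity of a single scalar GIC can depend on signs.
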